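# A Simpler Proof of Fast and Space-optimal Streaming Low-rank Factorization, With and Without Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Upadhyay's theorem on low-rank factorization of an $m\times n$ matrix under turnstile updates. One algorithm and one analysis cover the non-private and the private case.

1. Without privacy, we obtain a $(1+\alpha)$-approximate rank-$k$ factorization with logarithmic update time, in space $\widetilde O((m+n)k/\alpha)$ plus a core sketch whose size does not depend on $m$ or $n$. We first find a constant-factor approximation. The rest follows from one variance formula and a deterministic inequality. We use no affine embedding, no two-sided subspace embedding, and no rank-constrained regression.

2. For privacy, it suffices to add Gaussian noise to every counter. This gives the error bound that Upadhyay obtains for rank-one changes of the input, and it protects every change of Frobenius norm at most one.

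## 1 Introduction

Recommendation, clustering, and retrieval systems often work with a few singular vectors of a data matrix in place of the matrix itself. Consider a table of purchases, with a row for each customer and a column for each product. Sales and returns change its entries in arbitrary order. The table may be too large to store, and its entries are sensitive.

**Low-rank approximation.** Boutsidis, Woodruff, and Zhong [6] showed that such a matrix can be approximated in one pass and essentially optimal space. Upadhyay [23, Theorem 12] gave a version with three sketches and fast updates. Its proof nests two sketched regressions, applies two affine embeddings, and solves a rank-constrained regression in closed form. The probabilistic work is imported from Clarkson and Woodruff [10].

**Low-rank approximation and privacy.** The private version [23, Theorem 15] takes considerably more effort. It pads the input with a multiple of the identity and extends the Johnson–Lindenstrauss mechanism of Blocki et al. [5]. A later version of the paper [24] explains why: if both large sketches are simply perturbed, the analysis produces a product of the two noise matrices with an uncontrolled matrix between them. We analyze the two sketches separately, so this product never appears.

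### 1.1 Problem Description

The matrix $A\in\mathbb R^{m\times n}$ starts at zero, and an update $(i,j,x)$ adds $x$ to $A_{ij}$. The stream does not depend on the coins of the algorithm. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $[A]_k$ for a rank-$k$ truncated singular value decomposition (SVD). We put $\Delta=\|A-[A]_k\|$.

**Problem 1.** Given $1\le k\le\min\{m,n\}$, $0<\alpha\le1$, and $0<\beta\le1/2$, read the stream once and output the SVD of a matrix $M$ of rank at most $k$. With probability $1-O(\beta)$, it should satisfy
$$\|A-M\|\le(1+\alpha)\Delta+\gamma .$$
In the non-private problem, $\gamma=0$.

**Definition 1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(A)\in S]\le e^\varepsilon\Pr[\mathcal M(A')\in S]+\delta$ for all events $S$ and all neighbors $A,A'$. Under $\mathrm{Priv}_1$, neighbors differ by $uv^T$ for unit vectors $u,v$. Under the stronger notion $\mathrm{Priv}_2$, neighbors satisfy $\|A-A'\|\le1$.

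As in [23], we count stored numbers and arithmetic operations, and a $p\times q$ SVD costs $O(pq\min\{p,q\})$. The notation $\widetilde O$ hides powers of $\log(k/(\alpha\beta))$, and $\log k$ is read as at least 1.

### 1.2 Our Contributions and Technical Overview

**Theorem** (informal statement of Theorems 5 and 10). *Problem 1 with $\gamma=0$ can be solved with*

- *space $O\big((m+n)(k\log k+k\alpha^{-1}\log(1/\beta))\big)+\widetilde O(k^2\alpha^{-4})$,*
- *worst-case update time $O(\log(k/\beta))$, and*
- *factorization time $\widetilde O((m+n)k^2\alpha^{-2}+k^3\alpha^{-5})$.*

*With $\beta=\delta$, the same resources give differential privacy under $\mathrm{Priv}_2$ with*
$$\gamma=\widetilde O\Big(\varepsilon^{-1}\big(\sqrt{k(m+n)}+\sqrt{k\min\{m,n\}/\alpha}\big)\Big).$$

Hashing gives unbiased estimates whose error is proportional to the norm of the matrix being hashed. The only obstacle to using them is that $\|A\|$ may be far larger than $\Delta$. The proof has three steps.

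1. **Remove the large part.** Find $B$ with $\|A-B\|=O(\Delta)$. A large constant is acceptable, so triangle inequalities suffice. By linearity, every remaining sketch of $A$ now yields a sketch of $A-B$.
2. **Find two subspaces.** The variance formula shows that the column sketch nearly spans the columns of $[A]_k$, and likewise for the rows. A deterministic inequality, Lemma 8, combines these two statements.
3. **Estimate and truncate.** Restricted to the two subspaces, $A$ is a small matrix. The same variance formula lets us estimate its entries. We output the truncated SVD of the estimate.

#### 1.2.1 Comparison with Previous Works

**Comparison of the statements.** Theorem 12 of [23] states error $(1+\alpha)\Delta$ with probability $1-O(\beta)$, space $O((m+n)k\alpha^{-1}\log k\log(1/\beta))$, update time $O(\log(m+n))$, and time $O((\mathrm{nnz}(A)+(m+n)k^2\alpha^{-2})\log(1/\beta))$. We obtain these guarantees with a modified algorithm. The error and probability bounds hold for all parameters. The resource bounds need three qualifications.

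- *Lower-order terms.* The algorithm of [23] also stores a $v\times v$ matrix with $v$ of order $k\alpha^{-2}\log k$, and its proof lists a step costing $\widetilde O(k^3\alpha^{-6})$. The printed bounds omit both. We display our corresponding terms, which are no larger up to logarithmic factors. They are absorbed once $m+n$ exceeds $\widetilde O(k\alpha^{-3})$. We do not prove the printed bounds below this threshold.
- *Logarithms in the running time.* The proof in [23] bounds the factorization time up to logarithmic factors, and so does ours.
- *The cost of updates.* Our update time is $O(\log(m+n))$ when $\beta\ge(m+n)^{-O(1)}$. Our factorization time has no $\mathrm{nnz}(A)$ term. If reading the stream is charged to it, we pay $O(\log k+\log(1/\beta))$ per entry, where the printed total has only $O(\log(1/\beta))$.

The private statements are compared in Section 4.

**Comparison of the proofs.**

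| Task | In [23] | Here |
|---|---|---|
| A good solution lies in the two spans | Two nested $(1+\alpha)$ regressions | A variance bound for each side, and Lemma 8 |
| Finding that solution | Two affine embeddings and a generalized Eckart–Young theorem | The same variance bound, and truncation |
| Facts about random sketches | Regression and affine embedding theorems quoted from [10] | Lemmas 3 and 4, proved in Appendix A |
| Privacy | Padding, determinant and density estimates, and composition | One use of the Gaussian mechanism |

The cost of these savings is the constant-factor step and an entrywise median.

Other short one-pass analyses give different guarantees. Tropp et al. [22] analyze dense Gaussian sketches, which have slower updates, and their fixed-rank bound approaches $\Delta$ only under spectral decay. Camaño et al. [7] obtain constant-factor bounds from one-sided embeddings, and Townsend and Wang [21] show that this property alone does not give relative error. Epperly and Webber [13] show that the untruncated two-sketch approximation needs sketches of total width $\Omega(k/\alpha^2)$.

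### 1.3 Related Work

Relative-error sketching goes back to Sarlós [20] and, in streams, to Clarkson and Woodruff [9]. Most of our ingredients are known.

- The use of a column, a row, and a core sketch comes from [6, 23]. Estimating the core and then truncating it, with the triangle inequality that justifies this, follows [22].
- Step 1 uses a one-pass approximation of the kind found in [25, 9], analyzed in the spirit of [7].
- Turning additive error into relative error by passing to a residual is the idea of adaptive sampling [11]. Subtracting a low-rank matrix to reduce variance also underlies Hutch++ [17].
- CountSketch is due to Charikar et al. [8], and its stacked form to Kane and Nelson [15]. TensorSketch is due to Pagh [19], and Lemma 3 is essentially in [2].
- Lemma 4(ii) uses the method of Ahlswede and Winter [1]. Much sharper results about stacks are known [7, 3, 14], but we do not need them.
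- Adding Gaussian noise to a random projection appears in [16], and in [23] for two of the three sketches.

Our contribution is the way these are combined, together with Lemma 8, for which we know no earlier source.

**Organization of the paper.** Section 2 collects the tools. Section 3 presents and analyzes the algorithm. Section 4 proves privacy. Appendix A proves the two lemmas on hashing.

## 2 Notation, Preliminaries, and Known Results

We write $\|\cdot\|_2$ for the spectral norm, $E^\dagger$ for the pseudo-inverse, $\langle D,E\rangle=\operatorname{tr}(D^TE)$, and $\preceq$ for the positive semidefinite order.

**Linear algebra.** The Eckart–Young theorem says that $[E]_k$ is a closest matrix of rank at most $k$ to $E$. The Golden–Thompson inequality says that $\operatorname{tr}e^{H+K}\le\operatorname{tr}(e^He^K)$ for symmetric $H,K$ (see [4]).

**Probability theory.** Besides Markov's inequality, we use two standard facts.

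- **(P1)** Let $y$ be a centered Gaussian or a linear combination of independent uniform signs, with $\mathbb Ey^2=1$. Then $\mathbb Ee^{y^2/4}\le\sqrt2$. In particular, a vector of $d$ independent $\mathcal N(0,\rho^2)$ entries has norm at most $2\rho\sqrt d$, except with probability $2^{d/2}e^{-d}\le e^{-d/2}$.
- **(P2)** (Hoeffding.) If $L$ independent events each have probability at least $7/8$, then at least $3L/4$ of them occur, except with probability $e^{-L/32}$.

**Random sketches.**

**Definition 2.** For $i\le m$ and $j\le n$, choose signs $\xi_i,\eta_j$ and hash values $h(i),g(j)\in\mathbb Z_r$, all uniform and independent. A *CountSketch* of width $r$ is the $n\times r$ matrix $F$ whose only nonzero entries are $F_{j,g(j)}=\eta_j$. A *TensorSketch* of length $r$ is the linear map $T:\mathbb R^{m\times n}\to\mathbb R^r$ given, together with its adjoint, by
$$T(E)_q=\sum_{h(i)+g(j)=q}\xi_i\eta_jE_{ij},\qquad T^*(z)_{ij}=\xi_i\eta_j\,z_{h(i)+g(j)} .$$
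A *stack* is a matrix $s^{-1/2}[F_1\ \cdots\ F_s]$, where $F_1,\dots,F_s$ are independent CountSketches.

**Lemma 3.** *For fixed $D,E$, the variable $\langle T(D),T(E)\rangle$ has mean $\langle D,E\rangle$ and variance at most $8\|D\|^2\|E\|^2/r$. Also, $\mathbb EFF^T=I$, and for fixed $D,V$,*
$$\mathbb E\|D(FF^T-I)V\|^2\le8\|D\|^2\|V\|^2/r .$$

**Lemma 4.** *Let $\Phi$ be a stack of $s$ CountSketches of width $8k$.*

*(i) For fixed $E$, we have $\|E\Phi\|\le2\|E\|$, except with probability $e^{-s/2}$.*

*(ii) For fixed $V$ with at most $k$ columns and $V^TV=I$, we have $V^T\Phi\Phi^TV\succeq I/2$, except with probability $ke^{-s/16}$.*

**Differential privacy.** The next two results are used only in Section 4.

- **(P3)** (Gaussian mechanism [12, Theorem A.1].) Let $\varepsilon,\delta\in(0,1)$ and $\|x-x'\|\le\kappa$. Let $G$ have independent $\mathcal N(0,\rho^2)$ entries, where $\rho\ge2\kappa\sqrt{\ln(1.25/\delta)}/\varepsilon$. Then $\Pr[x+G\in S]\le e^\varepsilon\Pr[x'+G\in S]+\delta$ for all events $S$.
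- **(P4)** (Bonami's inequality [18, Theorem 9.21].) A polynomial $y$ of degree at most two in independent uniform signs satisfies $(\mathbb E|y|^p)^{1/p}\le(p-1)(\mathbb Ey^2)^{1/2}$ for $p\ge2$.

## 3 A Space-optimal Streaming Algorithm for Low-rank Factorization

Figure 1 describes the algorithm. It has a noise level $\rho\ge0$, which is zero in the non-private case. Keeping $\rho$ in the analysis adds one term to each estimate and saves a second proof later.

---

**Initialization.** Let $c$ be a large absolute constant. Set
$$s=\lceil16\ln(k/\beta)\rceil,\qquad w=\lceil ck/\alpha\rceil,\qquad t=8ks+wL,$$
where $L$ is the least odd integer that is at least $32\ln(1/\beta)$. Let $r$ be the least power of two that is at least $ct^2/\alpha^2$. Draw independently:

- stacks $\Phi\in\mathbb R^{n\times8ks}$ and $\Psi\in\mathbb R^{m\times8ks}$ as in Lemma 4;
- for $1\le\ell\le L$, CountSketches $F_\ell\in\mathbb R^{n\times w}$ and $F'_\ell\in\mathbb R^{m\times w}$, and a TensorSketch $T_\ell$ of length $r$.

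**Update rule.** Maintain the three linear sketches
$$\begin{aligned}
Y&=[Y_0\ Y_1\ \cdots\ Y_L]=A\,[\Phi\ F_1\ \cdots\ F_L],\\
X&=[X_0\ X_1\ \cdots\ X_L]=A^T[\Psi\ F'_1\ \cdots\ F'_L],\\
z&=(z_1,\dots,z_L)=(T_1(A),\dots,T_L(A)).
\end{aligned}$$

**Computing the factorization.** Add independent $\mathcal N(0,\rho^2)$ noise to every entry of $Y$, $X$, and $z$, keeping the same names.

1. Let $Q$ be an orthonormal basis of the column space of $[Y_0]_k$. Put $B=Q(\Psi^TQ)^\dagger X_0^T$, stored in factored form.
2. Let $U$ and $V$ be orthonormal bases of the column spaces of $Y$ and $X$.
3. Let $\widehat C$ be the entrywise median of the $L$ matrices
$$C_\ell=U^T\big(B+T_\ell^*(z_\ell-T_\ell(B))\big)V .$$
4. Compute the SVD $[\widehat C]_k=U'\Sigma V'^T$. Output $UU'$, $\Sigma$, and $VV'$. These factor $M=U[\widehat C]_kV^T$.

**Figure 1:** Low-rank factorization by hashing.

---

**Theorem 5.** *The algorithm of Figure 1 has the following properties, where $t=O(k\log k+k\alpha^{-1}\log(1/\beta))$.*

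1. *With probability at least $1-8\beta$,*
$$\|A-M\|\le(1+\alpha)\Delta+O\Big(\rho\sqrt{ks(m+n)}+\rho\sqrt{t\min\{m,n\}}\Big).$$
*In particular, $\|A-M\|\le(1+\alpha)\Delta$ when $\rho=0$.*
2. *It uses space $O((m+n)t+Lt^2\alpha^{-2})$.*
3. *Each update takes time $O(\log(k/\beta))$. The factorization takes time*
$$O\big(L(m+n)t^2+Ltr\log r\big)=\widetilde O\big((m+n)k^2\alpha^{-2}+k^3\alpha^{-5}\big).$$

**Proof.** We begin with parts 2 and 3. The sketches have $(m+n)t+Lr$ entries. The signs and hash values take $O((m+n)(s+L))$ words. An update changes $2s+3L$ counters.

Steps 1, 2, and 4 take time $O((m+n)t^2)$. For Step 3, note that $T(xy^T)$ is the cyclic convolution of the hashed vectors $x$ and $y$. Likewise, the entries of $T^*(z)y$ are read from the cyclic correlation of $z$ with the hashed vector $y$. The fast Fourier transform computes either in time $O(m+n+r\log r)$. Each $C_\ell$ needs at most $k+t$ such operations and $O((m+n)t^2)$ further work. No $m\times n$ matrix is formed, and the workspace fits in the bound of part 2.

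We turn to part 1. Let $V_k\in\mathbb R^{n\times k}$ hold the top right singular vectors of $A$, so that $[A]_k=AV_kV_k^T$. Let $G_\ell$ and $G'_\ell$ be the noise in $Y_\ell$ and $X_\ell$. Put
$$R=A-[A]_k,\qquad D=A-B,\qquad \nu=2\rho\sqrt{8ks(m+n)} .$$

**Step 1: a constant-factor approximation.**

**Lemma 6.** *With probability at least $1-6\beta$, we have $\|D\|\le26(\Delta+\nu)$.*

*Proof.* Let $W=(I-QQ^T)A$. Both $Q$ and $W$ are independent of $\Psi$. By Lemma 4 and (P1), each of the following six statements fails with probability at most $\beta$:
$$\begin{aligned}
V_k^T\Phi\Phi^TV_k&\succeq I/2,&\|R\Phi\|&\le2\Delta,&\|G_0\|&\le\nu,\\
Q^T\Psi\Psi^TQ&\succeq I/2,&\|\Psi^TW\|&\le2\|W\|,&\|G'_0\|&\le\nu.
\end{aligned}$$
Assume that they all hold. Since $[A]_k\Phi$ has rank at most $k$, Eckart–Young gives
$$\|(I-QQ^T)Y_0\|\le\|Y_0-[A]_k\Phi\|=\|R\Phi+G_0\|\le2\Delta+\nu .$$
By the triangle inequality, $\|(I-QQ^T)[A]_k\Phi\|\le2(2\Delta+\nu)$. The rows of $(I-QQ^T)[A]_k$ lie in the span of $V_k$, so removing $\Phi$ costs a factor of at most $\sqrt2$. Therefore
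$$\|W\|\le\Delta+2\sqrt2\,(2\Delta+\nu).$$
Next, $(\Psi^TQ)^\dagger$ is a left inverse of $\Psi^TQ$ with spectral norm at most $\sqrt2$. Substituting $A=QQ^TA+W$ into the definition of $B$ gives
$$D=W-Q(\Psi^TQ)^\dagger(\Psi^TW+G_0'^{\,T}).$$
Hence $\|D\|\le(1+2\sqrt2)\|W\|+\sqrt2\,\nu\le26(\Delta+\nu)$. ∎

**Step 2: the two subspaces.** Let $P=UU^T$ and $P'=VV^T$, and define
$$a=\|(I-P)[A]_k\|,\qquad b=\|[A]_k(I-P')\| .$$

**Lemma 7.** *With probability at least $1-\beta$, both $a^2$ and $b^2$ are at most $32\alpha\|D\|^2/c+\nu^2$.*

*Proof.* Condition on $\Phi,\Psi,G_0,G_0'$, which fixes $B$ and $D$. The matrix $I-P$ annihilates $B$ and $Y_\ell$, and hence also $Y_\ell-BF_\ell=DF_\ell+G_\ell$. So for every $\ell\ge1$,
$$a=\|(I-P)AV_k\|=\|(I-P)DV_k\|\le\|DV_k-(DF_\ell+G_\ell)F_\ell^TV_k\| .$$
By Lemma 3, the last expression has mean square at most $8k\|D\|^2/w+\rho^2km$. Its square exceeds four times this bound with probability at most $1/4$, independently for each $\ell$. Thus $a^2\le32\alpha\|D\|^2/c+\nu^2$, except with probability $4^{-L}$.

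The columns of $B^T$ lie in the span of $X_0$, so the transposed argument bounds $b$. Finally, $2\cdot4^{-L}\le\beta$. ∎

The triangle inequality would now give $\|A-P[A]_kP'\|\le\Delta+a+b$, which is only a $1+O(\sqrt\alpha)$ approximation. The next lemma shows that the loss is of second order.

**Lemma 8.** *For any orthogonal projections $P,P'$, with $a,b$ defined as above,*
$$\|A-P[A]_kP'\|^2\le\Delta^2+(a+b)^2 .$$

*Proof.* Write $K=[A]_k$ and $E=K-PKP'$, so that $A-PKP'=R+E$. The sum $E=(I-P)K+PK(I-P')$ is orthogonal, so $\|E\|^2\le a^2+b^2$. We also have
$$E=(I-P)K+K(I-P')-(I-P)K(I-P').$$
The first two terms are orthogonal to $R$, because $KR^T=0$ and $R^TK=0$. In the third, insert $K=KK^\dagger K$ and apply Cauchy–Schwarz:
$$|\langle R,E\rangle|=\big|\operatorname{tr}\big(R^T(I-P)K\cdot K^\dagger K(I-P')\big)\big|\le\|R\|_2\,a\cdot\|K^\dagger\|_2\,b\le ab .$$
The last step holds because every nonzero singular value of $K$ is at least $\|R\|_2$. Expanding $\|R+E\|^2$ finishes the proof. ∎

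**Step 3: the core.** Let $C=U^TAV$.

**Lemma 9.** *With probability at least $1-\beta$, we have $\|\widehat C-C\|^2\le32\mu$, where*
$$\mu=8\alpha^2\|D\|^2/c+\rho^2t\min\{m,n\}.$$

*Proof.* Condition on everything except the maps $T_\ell$ and the noise vectors $\zeta_\ell$ in $z_\ell$. This fixes $B$, $U$, and $V$. For a column $u$ of $U$ and a column $v$ of $V$, the corresponding entry of $C_\ell-C$ is
$$\langle T_\ell(D)+\zeta_\ell,\,T_\ell(uv^T)\rangle-\langle D,uv^T\rangle .$$
By Lemma 3, its mean square is at most $8\|D\|^2/r+\rho^2$. There are at most $t\min\{t,m,n\}$ entries, so $\mathbb E\|C_\ell-C\|^2\le\mu$.

Call $\ell$ good if $\|C_\ell-C\|^2\le8\mu$. By Markov's inequality and (P2), at least $3L/4$ indices are good, except with probability $\beta$. In each entry, at least $L/2$ of the estimates are as far from the true value as their median is, or farther. At least $L/4$ of these estimates have good indices. Summing over the entries gives
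$$\frac L4\,\|\widehat C-C\|^2\le\sum_{\ell\text{ good}}\|C_\ell-C\|^2\le8L\mu .\qquad∎$$

**Completing the proof of Theorem 5.** Let $\widehat A=A+U(\widehat C-C)V^T$. For every matrix $Z$ of the same size as $C$, the Pythagorean theorem gives
$$\|\widehat A-UZV^T\|^2=\|A-PAP'\|^2+\|\widehat C-Z\|^2 .$$
Comparing $Z=[\widehat C]_k$ with $Z=U^T[A]_kV$ shows that $\|\widehat A-M\|\le\|\widehat A-P[A]_kP'\|$. Since $\|\widehat A-A\|=\|\widehat C-C\|$, two triangle inequalities and Lemma 8 yield
$$\|A-M\|\le\sqrt{\Delta^2+(a+b)^2}+2\|\widehat C-C\| .\tag{1}$$

The conclusions of Lemmas 6, 7, and 9 hold together with probability at least $1-8\beta$. For large enough $c$, they give
$$(a+b)^2\le\alpha\Delta^2+5\nu^2,\qquad 2\|\widehat C-C\|\le\frac\alpha2(\Delta+\nu)+12\rho\sqrt{t\min\{m,n\}} .$$
Substituting into (1) and using $\sqrt{1+\alpha}\le1+\alpha/2$ proves part 1. ∎

## 4 A Space-optimal Private Algorithm Under $\mathrm{Priv}_2$

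It remains only to choose the noise level.

**Theorem 10.** *Let $0<\varepsilon<1$ and $0<\delta\le1/2$. Run the algorithm of Figure 1 with $\beta=\delta$ and $\rho=52L\sqrt{\ln(1.25/\delta)}/\varepsilon$.*

1. *With probability at least $1-8\delta$,*
$$\|A-M\|\le(1+\alpha)\Delta+O\!\left(\frac{\log^{3/2}(1/\delta)}{\varepsilon}\Big(\sqrt{k(m+n)\log(k/\delta)}+\sqrt{t\min\{m,n\}}\Big)\right).$$
2. *The algorithm is $(\varepsilon,2\delta)$-differentially private under $\mathrm{Priv}_2$, and hence under $\mathrm{Priv}_1$.*
3. *The space and time bounds of Theorem 5 hold.*

Theorem 15 of [23] gives $(3\varepsilon,3\delta)$-privacy under $\mathrm{Priv}_1$. Its space bound is $O((m+n)t')$, where $t'=(k+\alpha^{-1})\alpha^{-1}\log k\log(1/\delta)$. Its additive error includes a term of order $\varepsilon^{-1}\log^{3/2}(1/\delta)\sqrt{t'(m+n)}$. Since $ks\le t=O(t')$, that term alone bounds our additive error.

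Theorem 10 therefore recovers that result, with resources read as in Section 1.2.1. The lower-order time term printed there is $k^3\alpha^{-4}$, against our $k^3\alpha^{-5}$. Both are absorbed above the threshold given in Section 1.2.1.

Part 3 is immediate. We prove the other two parts below.

### 4.1 Proof of Part 2 of Theorem 10

Let $\Lambda$ be the random linear map that takes a matrix to its noiseless sketches. Fix neighbors $A,A'$ and put $E=A-A'$. We claim that
$$\Pr\big[\|\Lambda(E)\|>26L\big]\le\delta .\tag{2}$$

By Lemma 4(i), $\|E\Phi\|+\|E^T\Psi\|\le4$, except with probability $2e^{-s/2}$.

Let $y$ be any of the other $3L$ blocks $EF_\ell$, $E^TF'_\ell$, or $T_\ell(E)$. Given the hash values, each coordinate $y_q$ is a polynomial of degree at most two in the signs, and $\sum_q\mathbb Ey_q^2=\|E\|^2\le1$. For $p\ge2$, Minkowski's inequality and (P4) give
$$(\mathbb E\|y\|^p)^{2/p}\le\sum_q(\mathbb E|y_q|^p)^{2/p}\le(p-1)^2 .$$
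Thus $\mathbb E\|y\|^p\le p^p\le e^pp!$ for all integers $p\ge1$. Summing the exponential series gives $\mathbb Ee^{\|y\|/(2e)}\le2$.

These blocks are independent, so their norms sum to more than $8eL$ with probability at most $2^{3L}e^{-4L}\le e^{-L}$. Since $4+8eL\le26L$ and $2e^{-s/2}+e^{-L}\le\delta$, we obtain (2).

Now condition on the signs and hash values. The output on input $A$ is then a function of $\Lambda(A)$ plus Gaussian noise. Whenever $\|\Lambda(E)\|\le26L$, fact (P3) gives the $(\varepsilon,\delta)$ inequality for $A$ and $A'$. By (2), averaging over the signs and hash values adds at most $\delta$. ∎

### 4.2 Proof of Part 1 of Theorem 10

We have $\rho=O(\varepsilon^{-1}\log^{3/2}(1/\delta))$ and $s=O(\log(k/\delta))$. Substitute these values into part 1 of Theorem 5. ∎

## A Auxiliary Results

**Proof of Lemma 3.** Expand
$$\langle T(D),T(E)\rangle=\sum_{i,j,i',j'}\xi_i\xi_{i'}\eta_j\eta_{j'}\;\mathbf 1[h(i)+g(j)=h(i')+g(j')]\;D_{ij}E_{i'j'} .$$
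The terms with $(i,j)=(i',j')$ sum to $\langle D,E\rangle$. In every other term, the indicator has mean $1/r$.

Collect these other terms by their monomial in the signs. The monomials are centered, orthonormal, and independent of the hash values. The variance is therefore the sum of the mean squares of their coefficients. There are three kinds.

- For $j<j'$, the coefficient of $\eta_j\eta_{j'}$ is $\mathbf 1[g(j)=g(j')]\big((D^TE)_{jj'}+(D^TE)_{j'j}\big)$. These contribute at most $2\|D^TE\|^2/r$.
- In the same way, the monomials $\xi_i\xi_{i'}$ contribute at most $2\|DE^T\|^2/r$.
- Each monomial of degree four collects four terms. By Cauchy–Schwarz, these contribute at most $4\|D\|^2\|E\|^2/r$.

The total is at most $8\|D\|^2\|E\|^2/r$.

When $m=1$, we have $\langle T(x^T),T(y^T)\rangle=x^TFF^Ty$. This gives $\mathbb EFF^T=I$. Summing the variance bound over the rows $x^T$ of $D$ and the columns $y$ of $V$ gives the last claim. ∎

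**Proof of Lemma 4.** Write $\Phi=s^{-1/2}[F_1\ \cdots\ F_s]$.

(i) We may assume $\|E\|=1$. Given the hash values, the entries $y_q$ of $EF_\ell$ are linear combinations of signs, and their variances $\lambda_q$ sum to 1. Convexity and (P1) give
$$\mathbb Ee^{\|EF_\ell\|^2/4}\le\sum_{\lambda_q>0}\lambda_q\,\mathbb Ee^{y_q^2/(4\lambda_q)}\le\sqrt2 .$$
By independence, $\Pr\big[\sum_\ell\|EF_\ell\|^2>4s\big]\le2^{s/2}e^{-s}\le e^{-s/2}$.

(ii) The matrices $H_\ell=V^TF_\ell F_\ell^TV$ are independent and positive semidefinite, with mean $I$. For a unit vector $x$, Lemma 3 with $r=8k$ gives $\mathbb E\|x^T(H_\ell-I)\|^2\le1$. Hence $\mathbb EH_\ell^2\preceq2I$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\mathbb Ee^{-H_\ell/4}\preceq\Big(1-\frac14+\frac1{16}\Big)I\preceq e^{-3/16}I .$$
Apply Golden–Thompson and independence to remove one summand at a time. This gives
$$\mathbb E\operatorname{tr}\exp\Big(-\frac14\sum_\ell H_\ell\Big)\le ke^{-3s/16}.$$
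If $\sum_\ell H_\ell$ has an eigenvalue below $s/2$, then this trace exceeds $e^{-s/8}$. By Markov's inequality, that happens with probability at most $ke^{-s/16}$. ∎
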